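# A Short Proof of Uncertainty Convergence for Greedy Causal Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive trial recruits units from a finite pool and observes each under one treatment. The Uncertainty Convergence theorem of Gao et al. (2026) states that, after $n$ greedy R-EPIG queries, the posterior variance of the treatment effect exceeds its best feasible value by $\tilde O(\gamma_n/\sqrt n)$, where $\gamma_n$ is the information capacity. Their argument uses approximate Markov boundaries, a spectral decay condition, and two lemmas from transductive active learning. We give a half-page proof from one covariance identity and the Cauchy–Schwarz inequality. It holds for every bounded kernel, is deterministic, and improves $\gamma_n$ to $\sqrt{\gamma_n}$. The original statement leaves its constant unspecified. Ours is explicit and involves a norm of the weights of the best feasible predictor. This dependence is necessary: with a constant independent of the pool, the statement is false for every design rule.

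## 1 Introduction

Observational data give inexpensive but biased estimates of the Conditional Average Treatment Effect (CATE). The R-Design framework of Gao et al. (2026) models the bias by a Gaussian process (GP) and learns it from experiments chosen greedily by an information criterion, R-EPIG. Its main guarantee (their Thm. 2) concerns the residual contrast $\tau_\delta$, the correction to the observational CATE estimate. Under weak submodularity, it asserts that at every target $x$,

$$
\mathbb V[\tau_\delta(x)\mid \mathcal D_n]\le \eta^2_{\rm feas}(x)+\tilde O\big(\gamma_n/\sqrt n\big). \tag{$\star$}
$$

Here $\eta^2_{\rm feas}(x)$ is the smallest variance attainable by experimenting on the whole pool.

**Motivation.** The existing argument follows Hübotter et al. (2024). It takes an *approximate Markov boundary*, a small set of queries carrying almost all the information about $x$, and bounds its size through the spectrum of the kernel. It then invokes two lemmas of that paper and balances the size of the boundary against its accuracy. None of these objects appears in $(\star)$.

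> **Key Question:** Can the greedy design be compared directly with the design that defines $\eta_{\rm feas}$?

**Challenges.** ① *A Large Competitor.* The optimal design uses all $N$ units of the pool, so adding up the information in its queries costs a factor $N$. ② *Blocked Queries.* Assigning one treatment to a unit rules out the other, which the optimal design may need. The existing argument does not account for such queries. ③ *An Unspecified Constant.* Since $n\le N$, the bound $(\star)$ says nothing if its constant may be an arbitrary function of $N$.

**Contributions.** ① *A Direct Proof.* We prove $(\star)$ with an explicit constant and the rate $\sqrt{\gamma_n/n}$ (Thm. 1). The complete proof is App. A.1. It uses only Gaussian conditioning and basic properties of mutual information. ② *Control of the Constant.* We show that the bound is independent of $N$ in three regimes, including the one in which the Markov boundary argument applies (Prop. 1). ③ *Sharpness.* We disprove $(\star)$ with a pool-independent constant in general, and show that our rate is optimal for the greedy rule up to $\sqrt{\log n}$ (Prop. 2). Neither proposition is needed for the theorem.

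## 2 Preliminaries and Problem Setup

We use the model of Gao et al. (2026, App. D), writing $n$ for their budget $n_B$.

### 2.1 Residual Model and Feasible Designs

**Residual Process.** Let $\delta$ be a centered GP on $\mathcal X\times\{0,1\}$ with a fixed kernel and $\mathbb V[\delta(x,t)]\le\kappa^2$. Put $\tau_\delta(x)=\delta(x,1)-\delta(x,0)$. The pool has covariates $x_1,\dots,x_N$, and the set of queries is $Z=\{1,\dots,N\}\times\{0,1\}$. The query $z=(i,t)$ returns

$$
r_z=\delta(x_i,t)+\varepsilon_z,
$$

with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. For $A\subseteq Z$ and $w\in\mathbb R^Z$, write

$$
v_A(x)=\mathbb V[\tau_\delta(x)\mid r_A]\le4\kappa^2,\qquad w\cdot r=\sum_z w_zr_z,\qquad s^2=\kappa^2+\sigma^2 .
$$

For a random variable $U$, let $\|U\|=(\mathbb E U^2)^{1/2}$. Independence of the noise gives

$$
\sigma\|w\|_2\le\|w\cdot r\|,\qquad \sigma\|w\|_2\le\|\tau_\delta(x)-w\cdot r\|. \tag{1}
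$$

**Feasible Limit.** A design $A\subseteq Z$ is *valid* if it contains at most one query per unit. The feasible limit $\eta^2_{\rm feas}(x)$ is the minimum of $v_A(x)$ over valid designs of size $N$. The posterior mean under a minimizing design is a linear combination $w^*(x)\cdot r$. Thus $w^*(x)$ has at most $N$ nonzero entries, and

$$
\|\tau_\delta(x)-w^*(x)\cdot r\|=\eta_{\rm feas}(x).
$$

For the set of target points $T\subseteq\mathcal X$, define

$$
L=\sup_{x\in T}\sqrt N\,\|w^*(x)\|_2 .
$$

By (1), $L$ is always finite. The normalization is such that a sample mean has $\sqrt N\|w\|_2=1$.

### 2.2 The Greedy R-EPIG Strategy

Gao et al. use a joint utility in their proof and an averaged utility in their algorithm. We treat both:

$$
\psi_{\rm joint}(A)=\mathrm I\big((\tau_\delta(x))_{x\in T};r_A\big),\qquad
\psi_{\rm avg}(A)=\mathbb E_{x\sim p_{\rm tar}}\,\mathrm I(\tau_\delta(x);r_A).
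$$

For $\psi_{\rm joint}$, the set $T$ is arbitrary and may be all of $\mathcal X$, and we put $p=1$. For $\psi_{\rm avg}$, it is the finite support of the target distribution $p_{\rm tar}$, and we put $p=\min_{x\in T}p_{\rm tar}(x)$. App. A.4 treats general target distributions.

Let $\psi$ be either utility and let $\Delta(z\mid A)=\psi(A\cup\{z\})-\psi(A)$. The *information capacity* $\gamma_n$ is the maximum of $\psi_{\rm joint}$ over valid designs of size at most $n$. The chain rule and monotonicity of mutual information give

$$
\Delta(z\mid A)\ge p\,\mathrm I(\tau_\delta(x);r_z\mid r_A)\quad(x\in T),
\qquad
\psi(A)\le\gamma_n\quad(A\text{ valid},\ |A|\le n). \tag{2}
$$

Starting from $A_0=\emptyset$, step $k$ picks a query $z_k$ maximizing $\Delta(z\mid A_{k-1})$ among the *available* queries, those whose unit has not been recruited. Ties are broken without reference to outcomes. We set $A_k=A_{k-1}\cup\{z_k\}$ and $v_n=v_{A_n}$. Step $k$ *blocks* the query $\bar z_k$ with the same unit and the opposite treatment. Write $\bar A_n=\{\bar z_1,\dots,\bar z_n\}$.

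**Assumption 1 ($\alpha$-Weak Submodularity).** For some $\alpha\in(0,1]$, we have $\Delta(z\mid A)\ge\alpha\,\Delta(z\mid B)$ whenever $A\subseteq B\subseteq Z$ and $z\notin B$.

**Remark 1.** Gao et al. state this assumption for $\psi_{\rm joint}$. As $Z$ is finite, it holds for some $\alpha>0$ exactly when a zero increment stays zero as the design grows. For both utilities, an increment is zero exactly when $r_z$ is conditionally uncorrelated with every target. The assumption therefore holds for both or for neither, possibly with different values of $\alpha$. Below, $\alpha$ refers to the utility being maximized.

## 3 Principles for a Direct Proof

**From Sets to Predictors.** We compare the greedy design with the *predictor* $w^*\cdot r$. If the greedy error is much larger than the error of this predictor, it must be correlated with the unused queries. Each of them enters with its weight $w_z^*$, so the number of queries is replaced by their total weight.

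**From Blocked Queries to Past Gains.** Every unused query lost a comparison with a greedy choice. A query on an unrecruited unit lost at all $n$ steps, so we charge it to the smallest gain. A blocked query lost at the step that blocked it, so we charge it to that step. Distinct blocked queries are charged to distinct steps, and the gains sum to at most $\gamma_n$.

## 4 Theoretical Analysis

We first state the convergence theorem, then bound its constant, and finally show that the bound is sharp.

### 4.1 Information-Theoretic Convergence

**Theorem 1 (Uncertainty Convergence).** *Under Assumption 1, for all $1\le n\le N$ and $x\in T$,*

$$
v_n(x)\le\eta^2_{\rm feas}(x)+8\kappa sL\sqrt{\frac{2\gamma_n}{\alpha p\,n}} . \tag{3}
$$

*More generally, for every $w\in\mathbb R^Z$, with $w_{\bar A_n}$ its restriction to the blocked queries,*

$$
\sqrt{v_n(x)}\le\|\tau_\delta(x)-w\cdot r\|+s\sqrt{\frac{2\gamma_n}{\alpha p}}\left(\frac{\|w\|_1}{\sqrt n}+\|w_{\bar A_n}\|_2\right). \tag{4}
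$$

**Interpretation.** If $\gamma_1>0$, then $\sqrt{\gamma_n}\le\gamma_n/\sqrt{\gamma_1}$, so (3) gives

$$
v_n(x)\le\eta^2_{\rm feas}(x)+C\,\frac{\gamma_n}{\sqrt n},\qquad C=8\kappa sL\sqrt{\frac{2}{\alpha p\gamma_1}} .
$$

If $\gamma_1=0$, all observations are independent of the targets, so $\gamma_n=0$ and we may take $C=0$. This is $(\star)$, uniformly in $x$ and $n$, with no logarithmic factor and no failure probability. In (4), the $\ell_1$ term is the cost of the limited budget, and the $\ell_2$ term is the cost of observing only one treatment per unit. The proof is in App. A.1.

### 4.2 Bounds Independent of the Pool Size

In the worst case $L$ has order $\sqrt N$, and (3) is then uninformative. The next result gives three regimes in which the theorem yields a bound free of $N$.

**Proposition 1 (Pool-Independent Rates).** *Let Assumption 1 hold and let $x\in T$. The implied constants below depend only on $\kappa,\sigma,\alpha,p$ and on $H$ or $K$.*

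*(a) Repeated covariates. Suppose the pool takes values in a finite set $S$, each at least $qN\ge2$ times. Let $\lambda$ be the smallest positive eigenvalue of the covariance matrix of $\delta$ on $S\times\{0,1\}$. Then $L\le4\kappa/\sqrt{q\lambda}$.*

*(b) Covered targets. For every $B\subseteq Z$ with $|B|\le2n$, we have $v_n(x)=O\big((1+\gamma_n)\,v_B(x)\big)$. In particular, if $\lceil\sqrt n\rceil$ units satisfy $\|\tau_\delta(x_i)-\tau_\delta(x)\|^2\le H/\sqrt n$, then $v_n(x)=O\big((1+\gamma_n)/\sqrt n\big)$.*

*(c) Unblocked Markov boundaries. Suppose that for each $j\ge0$ there is $B_j\subseteq Z$ with $|B_j|\le K2^j$ and $\mathrm I(\tau_\delta(x);r_Z\mid r_{B_j})\le2^{-j}$. If $B_J\cap\bar A_n=\emptyset$ for $J=\lceil\log_2\sqrt n\rceil$, then*

$$
v_n(x)\le\eta^2_{\rm feas}(x)+O\left(\frac{1+\sqrt{\gamma_n}\,\log(2n)}{\sqrt n}\right).
$$

**Interpretation.** Part (b) applies to continuous covariates and is a quantitative form of the requirement that the trial cover the target population. Part (c) uses the condition that Gao et al. adopt inside their proof, namely boundaries of accuracy $\epsilon$ and size $O(1/\epsilon)$. Their argument also needs the boundary to be unblocked, because it compares each unused boundary query with the current greedy choice. So (4) recovers their rate under those conditions, without reference to $L$. The proof is in App. A.2.

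### 4.3 Sharpness

**Proposition 2 (Lower Bounds).** *The following instances have $\alpha=\sigma=1$ and $\kappa^2\le2$.*

*(a) There is a fixed kernel with two equally weighted targets such that, for every $N\ge3$, some pool of size $N$ has $\gamma_N\le\frac12\log6$ and $L=\sqrt{2N}/3$, and every valid design $A$ satisfies*

$$
\max_{x\in T}\big(v_A(x)-\eta^2_{\rm feas}(x)\big)\ge\tfrac16 .
$$

*Both targets belong to the pool, and each has an exact Markov boundary of two queries.*

*(b) Let $0<p\le\frac12$, let $N$ be even, and let $\max(8,1/p)\le n\le N/2$. There is an instance with smallest target weight $p$, $L\le\sqrt2$ and $\gamma_n\le\frac12\log(2n+2)$ in which greedy maximization of $\psi_{\rm avg}$ gives*

$$
\max_{x\in T}\big(v_n(x)-\eta^2_{\rm feas}(x)\big)\ge\frac1{4\sqrt{pn}} .
$$

*When the target weights are equal, the same lower bound holds for $\psi_{\rm joint}$.*

**The Cost of the Causal Constraint.** Take $n=N\to\infty$ in (a). The gap stays at least $1/6$, while $\tilde O(\gamma_n/\sqrt n)$ with a fixed constant tends to zero. Hence $(\star)$ is false if its constant may depend only on the kernel, the noise, the targets, $\alpha$ and the Markov boundary sizes. The same example shows that $L$ in (3) cannot be replaced by $o(L)$. Part (b) shows that the dependence on $n$ and $p$ is optimal up to $\sqrt{\log n}$. The proof is in App. A.3.

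## 5 Related Works

Our argument draws on two lines of work. The first is information-based active learning. The joint and averaged criteria go back to MacKay (1992), and EPIG is due to Bickford Smith et al. (2023). Bounding a sum of gains by an information capacity is standard since Srinivas et al. (2010). The closest earlier result is Thm. 3.3 of Hübotter et al. (2024), which obtains the rate $\gamma_n/\sqrt n$ for sampling with replacement through approximate Markov boundaries. Its constant also depends on the sample space, as the restatement in Hübotter et al. (2025) makes explicit. The causal setting, the feasible limit and the statement $(\star)$ are due to Gao et al. (2026).

The second line is the analysis of greedy algorithms, from which we borrow both of our devices. Pairing the residual with an arbitrary linear combination of dictionary elements is the basic step in the analysis of the orthogonal greedy algorithm (DeVore and Temlyakov, 1996; Barron et al., 2008). Charging an excluded element to the step that excluded it comes from greedy maximization over matroids (Fisher et al., 1978). Our contribution is to combine the two in a proof of $(\star)$ and to identify its constant. Recently, Mussmann (2026) used a matrix Cauchy–Schwarz inequality to obtain a multiplicative guarantee for greedy A-optimal design under a cardinality constraint. Prop. 1(b) is similar in spirit, but concerns individual targets, an information criterion, and the one-treatment constraint.

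## 6 Discussion and Conclusion

Uncertainty convergence for greedy R-EPIG follows from comparing the greedy error with the best feasible predictor. The comparison needs no Markov boundary or spectral condition, and it accounts for blocked queries. The resulting constant depends on the pool, as any correct constant must.

**Future works.** Like the original theorem, ours concerns a fixed kernel and exact greedy selection. It does not cover the hyperparameter refitting and softmax batches used in the R-Design implementation.

# Appendix

## A Theoretical Analysis Details

Throughout, we fix $x\in T$ and write $\tau=\tau_\delta(x)$ and $w^*=w^*(x)$.

### A.1 Proof of Thm. 1

**Step 1: Pairing the Error with a Predictor.** Let $A\subseteq Z$, let $R=\tau-\mathbb E[\tau\mid r_A]$, and let $v=\|R\|^2=v_A(x)$. We may assume $v>0$. Since $R$ is orthogonal to $r_z$ for all $z\in A$,

$$
v=\mathbb E[R\tau]=\mathbb E[R\,(\tau-w\cdot r)]+\sum_{z\notin A}w_z\,\mathbb E[R\,r_z].
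$$

The first term is at most $\sqrt v\,\|\tau-w\cdot r\|$. In the sum, $\mathbb E[R\,r_z]$ is the conditional covariance of $\tau$ and $r_z$ given $r_A$. If $\rho_z$ is their conditional correlation, then

$$
|\mathbb E[R\,r_z]|\le s\sqrt v\,|\rho_z|,\qquad \rho_z^2\le-\log(1-\rho_z^2)=2\,\mathrm I(\tau;r_z\mid r_A).
$$

Dividing by $\sqrt v$ gives

$$
\sqrt{v_A(x)}\le\|\tau-w\cdot r\|+s\sum_{z\notin A}|w_z|\sqrt{2\,\mathrm I(\tau;r_z\mid r_A)} . \tag{5}
$$

**Step 2: Charging the Unused Queries.** Let $g_k=\Delta(z_k\mid A_{k-1})$, so that $\sum_{k\le n}g_k=\psi(A_n)\le\gamma_n$. Suppose $z\notin A_n$ was available at step $k$. By (2), Assumption 1 and the greedy rule, in that order,

$$
p\,\mathrm I(\tau;r_z\mid r_{A_n})\le\Delta(z\mid A_n)\le\frac{\Delta(z\mid A_{k-1})}{\alpha}\le\frac{g_k}{\alpha}. \tag{6}
$$

The blocked query $\bar z_k$ was available at step $k$. Every unblocked $z\notin A_n$ was available at all steps, including one with $g_k\le\gamma_n/n$. For $A=A_n$, the sum in (5) is therefore at most

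$$
\sqrt{\frac2{\alpha p}}\left(\|w\|_1\sqrt{\frac{\gamma_n}n}+\sum_{k=1}^n|w_{\bar z_k}|\sqrt{g_k}\right)
\le\sqrt{\frac{2\gamma_n}{\alpha p}}\left(\frac{\|w\|_1}{\sqrt n}+\|w_{\bar A_n}\|_2\right),
$$

by Cauchy–Schwarz. This proves (4).

**Step 3: Choosing the Predictor.** Take $w=w^*$. Then $\|w^*\|_1\le\sqrt N\|w^*\|_2\le L$, and $\|w^*\|_2\le L/\sqrt n$ because $n\le N$. So (4) gives

$$
\sqrt{v_n(x)}-\eta_{\rm feas}(x)\le2sL\sqrt{\frac{2\gamma_n}{\alpha p\,n}} .
$$

For $0\le v\le4\kappa^2$ and $e\ge0$, we have

$$
v-e^2\le2\sqrt v\,(\sqrt v-e)\le4\kappa\,(\sqrt v-e)_+ . \tag{7}
$$

Taking $v=v_n(x)$ and $e=\eta_{\rm feas}(x)$ proves (3). ∎

### A.2 Proof of Prop. 1

**Part (a).** Let $h=\sum_uc_u\delta(u)$ be the orthogonal projection of $\tau$ onto the span of $\{\delta(u):u\in S\times\{0,1\}\}$. Choose $c$ in the range of the covariance matrix, so that $\lambda\|c\|_2^2\le\|h\|^2\le4\kappa^2$.

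Split the units at each covariate value as evenly as possible between the treatments. This valid design observes each $u$ at least $qN/4$ times. Spreading $c_u$ evenly over those observations gives a predictor equal to $h$ plus noise of variance at most $4\sigma^2\|c\|_2^2/(qN)$. Hence

$$
\|\tau-h\|^2+\sigma^2\|w^*\|_2^2\le\eta^2_{\rm feas}(x)\le\|\tau-h\|^2+\frac{4\sigma^2\|c\|_2^2}{qN}.
$$

The first inequality holds because the noiseless part of $w^*\cdot r$ lies in the span above. It follows that $N\|w^*\|_2^2\le16\kappa^2/(q\lambda)$.

**Part (b).** Let $w\cdot r=\mathbb E[\tau\mid r_B]$. By (1), $\|w\|_2\le\sqrt{v_B(x)}/\sigma$. Also $\|w\|_1\le\sqrt{2n}\,\|w\|_2$. So (4) gives

$$
\sqrt{v_n(x)}\le\sqrt{v_B(x)}\left(1+\frac{(1+\sqrt2)s}{\sigma}\sqrt{\frac{2\gamma_n}{\alpha p}}\right).
$$

For the second claim, let $B$ contain both queries of each of the $\lceil\sqrt n\rceil$ units. This is allowed because (4) does not require a valid comparison design. The average of $r_{(i,1)}-r_{(i,0)}$ over these units has mean squared error at most $(H+2\sigma^2)/\sqrt n$, which bounds $v_B(x)$.

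**Part (c).** We may assume $\|\tau\|>0$. Let $h=\mathbb E[\tau\mid r_Z]$, $h_j=\mathbb E[\tau\mid r_{B_j}]$ and $h_{-1}=0$. The hypothesis says $\frac12\log\big(v_{B_j}(x)/v_Z(x)\big)\le2^{-j}$. Since $1-e^{-t}\le t$,

$$
\|h-h_j\|^2=v_{B_j}(x)-v_Z(x)\le8\kappa^22^{-j}.
$$

Together with $\|h_0\|\le2\kappa$, this gives $\|h_j-h_{j-1}\|\le7\kappa2^{-j/2}$ for all $j\ge0$. The weight vector of $h_j-h_{j-1}$ has at most $2K2^j$ nonzero entries. By (1) and Cauchy–Schwarz, its $\ell_1$ norm is at most $10\kappa\sqrt K/\sigma$.

Summing over $j\le J$, the weights $w$ of $h_J$ satisfy $\|w\|_1\le10(J+1)\kappa\sqrt K/\sigma$. They vanish on $\bar A_n$. Since $v_Z(x)\le\eta^2_{\rm feas}(x)$, we also have $\|\tau-h_J\|^2\le\eta^2_{\rm feas}(x)+8\kappa^2/\sqrt n$. Now apply (4), and then (7) with $e=\|\tau-h_J\|$. ∎

### A.3 Proof of Prop. 2

Let $a,b,c$ be independent standard Gaussians and let $\sigma=1$. We specify a covariate value $u$ by the pair $(\delta(u,0),\delta(u,1))$. For a set of queries, let $i$ and $j$ count its noisy observations of $a$ and of $b$.

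**Part (a).** The pool has one unit of each of the types $(0,a)$, $(0,b)$ and $(a,b)$, and $N-3$ units of type $(0,0)$. The targets are the first two types, with contrasts $a$ and $b$. Their posterior variances are $1/(1+i)$ and $1/(1+j)$, and

$$
\psi_{\rm joint}=2\psi_{\rm avg}=\tfrac12\log(1+i)+\tfrac12\log(1+j).
$$

Both utilities are submodular. Only two queries in $Z$ are correlated with each target, and they are independent of all other queries, so they form an exact Markov boundary.

A valid design has $i,j\le2$ and $i+j\le3$, so $\gamma_N\le\frac12\log6$. Either target can be observed twice. Thus $\eta^2_{\rm feas}=1/3$ at both, with two weights equal to $1/3$, and $L=\sqrt{2N}/3$. But every valid design has $\min(i,j)\le1$, which leaves variance at least $1/2$ at some target.

**Part (b).** The pool has $N/2$ units of type $(a,a)$ and $N/2$ of type $(b,b)$. The targets are $(0,a)$ with weight $1-p$ and $(0,b+c)$ with weight $p$. Their posterior variances are $1/(1+i)$ and $1+1/(1+j)$. The targets remain independent, so $\gamma_n\le\frac12\log(1+n)+\frac12\log2$. Each optimal predictor has $N/2$ weights equal to $1/(1+N/2)$, so $L^2\le2$.

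The increments of $\psi_{\rm avg}$ for a further observation of $a$ or of $b$ are

$$
\Delta_a=\frac{1-p}2\log\left(1+\frac1{i+1}\right),\qquad
\Delta_b=\frac p2\log\left(1+\frac1{(j+2)^2-1}\right).
$$

Both are decreasing, so $\alpha=1$. During the first $n\le N/2$ steps, an observation of $a$ is always available, and $\Delta_a\ge1/(4(n+1))$. The greedy rule can therefore increase $j$ only when $(j+2)^2-1\le2p(n+1)$. The final count satisfies

$$
(1+j)^2\le1+2p(n+1)\le4pn,
$$

where we used $pn\ge1$ and $p\le\frac12$. The gap at the second target is

$$
\frac1{1+j}-\frac1{1+N/2}\ge\frac1{2\sqrt{pn}}-\frac1n\ge\frac1{4\sqrt{pn}},
$$

since $n\ge8\ge16p$. With equal weights, $\psi_{\rm joint}=2\psi_{\rm avg}$, so the two greedy rules coincide. ∎

### A.4 General Target Distributions

Let $p_{\rm tar}$ be any distribution on $\mathcal X\subseteq\mathbb R^d$, let $T$ be its support, and let the kernel be continuous. Take $\psi=\psi_{\rm avg}$.

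**Uniform Bound.** If $\Delta(z\mid A)=0$, the conditional covariance of $r_z$ and $\tau_\delta(x)$ vanishes for almost every $x$, and hence on all of $T$ by continuity. There are finitely many pairs $(A,z)$, and $\mathrm I(\tau_\delta(x);r_z\mid r_A)\le\log(s/\sigma)$ for all of them. So (2) holds with some instance-dependent $p>0$, and App. A.1 applies unchanged.

**Averaged Bound.** On average over the targets, no factor $p$ is needed. By (5) and Cauchy–Schwarz,

$$
\big(\sqrt{v_n(x)}-\eta_{\rm feas}(x)\big)_+^2\le\frac{2s^2L^2}N\sum_{z\notin A_n}\mathrm I(\tau_\delta(x);r_z\mid r_{A_n}).
$$

The expectation of the sum over $x\sim p_{\rm tar}$ is $\sum_{z\notin A_n}\Delta(z\mid A_n)$. By the last two inequalities of (6), this is at most

$$
\frac{\gamma_n}\alpha+2(N-n)\frac{\gamma_n}{\alpha n}\le\frac{2N\gamma_n}{\alpha n}.
$$

Jensen's inequality and (7) now give

$$
\mathbb E_{x\sim p_{\rm tar}}\big[v_n(x)-\eta^2_{\rm feas}(x)\big]\le8\kappa sL\sqrt{\frac{\gamma_n}{\alpha n}} .\qquad∎
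$$
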